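# BUDGET SENSITIVITY OF THE LINEAR PROGRAM FOR NONSTATIONARY FINITE-HORIZON RESTLESS MULTI-ARMED, MULTI-ACTION BANDITS: A TRICHOTOMY

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90C31; 90B36; 68Q17

## 1. A question about Lemma 2 in Zayas-Cabán *et al.* (2019) [1]

Let $V^D(\boldsymbol\epsilon)$ be the value of the linear programming (LP) relaxation of a restless bandit problem with horizon $T$ when each activation budget $b_t$ is lowered to $b_t-\epsilon_t$. Zayas-Cabán, Jasin, and Wang [1, Lemma 2] asserted that

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)\le M\sum_{t=1}^T\epsilon_t, \tag{1}$$

with $M$ independent of $T$. The corrigendum [2] withdraws this assertion. Without discounting, its replacement has the form

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)\le K\,\frac{b_{\max}}{b_{\min}}\,T\,\epsilon_{\max}. \tag{2}$$

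This leaves a natural question. *For which transition kernels was (1) correct, and how large must $M$ be for the others?*

We show that exactly three behaviours occur. Suppose that every budget is at least a fraction $\alpha$ of the population. In the worst case over bounded, time-dependent costs, the best $M$ has order

$$1,\qquad \min\{T,1/\alpha\},\qquad\text{or}\qquad T.$$

We characterize the kernels of each type, with no assumption on chain structure or periodicity. When the passive chain is aperiodic, the third type can be recognized in polynomial time. Separating the first two types is PSPACE-complete. We also determine the kernels for which (2) holds. It too is false in general, and neither bound implies the other.

The closest earlier results give sufficient conditions. Ghosh *et al.* [3] show that the LP value is Lipschitz in the initial population, with a constant of order $T$. For stationary average-reward problems, Gast and Narasimha [4] bound the corresponding Lipschitz constant and the LP multipliers independently of the horizon. They assume an ergodicity condition under which an idle bandit can meet a controlled one. Related conditions give performance guarantees linear in $T$ in [5, 6]; see the survey in [7, Section 2]. Yan [8] steers the fluid model to a stationary optimum under weak communication and aperiodicity. Our horizon-free bound allows time-dependent costs and budgets, covers every communicating kernel and many others, and holds under a condition that is also necessary.

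Section 2 describes the LP and its dual. Section 3 states and proves the classification, and Section 4 shows how to recognize the three types. Section 5 gives the consequences for [1], for [2], and for the policy that re-solves the LP in every period.

## 2. The linear program

A bandit has states $1,\dots,J$ and actions $0,\dots,A$, where $A\ge1$ and action $0$ is passive. The *kernel* is the list of transition matrices $P^0,\dots,P^A$. Populations are row vectors and functions of the state are column vectors. We write $\|\cdot\|$ for the maximum norm, and minima of vectors are taken coordinatewise. The letter $K$ denotes positive constants that depend only on the kernel and may change from line to line.

For $\mathbf 0\le\boldsymbol\epsilon\le\mathbf b$, consider

$$\text{LP}(\boldsymbol\epsilon):\quad V^D(\boldsymbol\epsilon)=\min_{x,z\ge0}\ \sum_{t=1}^T\sum_{a=0}^A x^a(t)c^a(t)+\phi z$$

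$$\text{s.t.}\quad \sum_a x^a(t)=\mu_t,\qquad u_t:=\sum_{a\ge1}\sum_j x_j^a(t)\le b_t-\epsilon_t,\qquad z\ge\mu_{T+1}\mathbf 1_{\mathbb U}-m,$$

where $\mu_1=\lambda_1$ and $\mu_{t+1}=\sum_a x^a(t)P^a+\lambda_{t+1}$. The vector $\lambda_t\ge0$ gives the arrivals in period $t$. The initial population is included in $\lambda_1$, and $\lambda_{T+1}=0$. All $c_j^a(t)$ and $\phi$ lie in $[0,1]$. Up to scaling, the LP in [2] is the case $c^a(t)=\delta^{t-1}c^a$.

Let $N=\sum_t\|\lambda_t\|_1$ be the total population. For a fixed kernel, let $M(T,\alpha)$ be the least $M$ such that (1) holds for all data with horizon $T$ and $b_{\min}:=\min_t b_t\ge\alpha N$, and for all $\mathbf 0\le\boldsymbol\epsilon\le\mathbf b$. A cut may therefore remove the whole budget of a period.

Let $y_t\ge0$ and $\psi\in[0,\phi]$ be optimal multipliers of the budget constraints and of the constraint on $z$ in LP($\boldsymbol\epsilon$). We call $y_t$ the *price* in period $t$. Put

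$$W_{T+1}=\psi\mathbf 1_{\mathbb U},\qquad W_t=\min_a\big\{c^a(t)+y_t\mathbf 1_{a\ge1}+P^aW_{t+1}\big\}. \tag{3}$$

The dual objective is $\sum_t\lambda_tW_t-\psi m-\sum_t y_t(b_t-\epsilon_t)$. Weak duality for LP($\mathbf 0$) gives

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)\le\sum_t y_t\epsilon_t. \tag{4}$$

If $y_t>0$ and no active action attains the minimum in (3) in any state, we can lower $y_t$ without changing $W$ or losing optimality. We may therefore assume that

$$y_t\le 1+\max_{a,i}\big[(P^0-P^a)W_{t+1}\big](i). \tag{5}$$

Since $0\le W_{t+1}\le T-t+1$, every kernel satisfies $M(T,\alpha)\le T+1$.

Finally, (3) shows that every feasible $x$ satisfies

$$\mu_tW_t\le\sum_a x^a(t)c^a(t)+y_tu_t+(\mu_{t+1}-\lambda_{t+1})W_{t+1}. \tag{6}$$

For optimal $x$, complementary slackness gives equality in (6), and $y_tu_t=y_t(b_t-\epsilon_t)$.

## 3. The new theorem

Define
$$B_0v=P^0v,\qquad B_1v=Bv=\min_aP^av.$$
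These are the cost-free Bellman operators for a period in which activation is forbidden or allowed, respectively. For a word $w\in\{0,1\}^n$, put $B_w=B_{w_1}\cdots B_{w_n}$. All these operators are monotone, nonexpansive, and positively homogeneous, and they commute with the addition of constants.

**Definition 1.** A kernel is *postponable* if $Bg=P^0g$ whenever $B^ng=g$ for some $n\ge1$. It is *strongly postponable* if $Bg=P^0g$ whenever $B_wg=g$ for some nonempty word $w$.

One may think of $g(i)$ as the best long-run cost per period still available from state $i$. Postponability says that a forced idle period never raises this cost. Strong postponability says the same when activation is possible only on a periodic schedule.

**Theorem 1.** *For every kernel there are constants $K_1,K_2>0$ such that, for all $T\ge2$ and $\alpha\in[0,1]$,*
$$K_1f(T,\alpha)\le M(T,\alpha)\le K_2f(T,\alpha),$$
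*where, with $1/0=\infty$,*

$$f(T,\alpha)=\begin{cases}1&\text{if the kernel is strongly postponable,}\\ \min\{T,1/\alpha\}&\text{if it is postponable but not strongly postponable,}\\ T&\text{if it is not postponable.}\end{cases}$$

All three cases occur with one active action and two states, *ill* and *well*.

| Kernel | Passive action | Active action | Order of $M$ |
|---|---|---|---|
| Relief | move to ill | move to well | $1$ |
| Cure | keep the state | move to well | $\min\{T,1/\alpha\}$ |
| Maintenance | move to ill | keep the state | $T$ |

The proof consists of four lemmas. The first gives the lower bounds.

**Lemma 1.** *Let $T\ge2$. If the kernel is not strongly postponable, then $M(T,\alpha)\ge K\min\{T,1/\alpha\}$. If it is not postponable, then $M(T,\alpha)\ge KT$.*

*Proof.* Choose $w,g,i,a$ with $B_wg=g$ and $\gamma:=P^0g(i)-P^ag(i)>0$. We may assume $0\le g\le1$. Extend $w$ periodically, and let $(g_t)_{t\ge2}$ be the sequence of period $|w|$ with $g_2=g$ and $g_t=B_{w_{t-1}}g_{t+1}$. Then $0\le g_t\le1$.

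Start one unit of population in state $i$, with no later arrivals and $\phi=0$. Put $b_1=\epsilon_1=1$. For $t\ge2$, put $\epsilon_t=0$, and let $b_t$ be $1$ if $w_{t-1}=1$ and $\alpha$ otherwise. Let $L=\min\{T-1,\lceil\gamma/(2\alpha)\rceil\}$. For every action, the cost vector is $g_t$ in periods $2\le t\le L+1$ and zero in the other periods.

In LP($\mathbf 0$), use action $a$ in period 1 and thereafter the actions attaining $B_{w_{t-1}}g_{t+1}$. This gives $\mu_tg_t=P^ag(i)$ for all $t\ge2$. Every solution of LP($\boldsymbol\epsilon$) has $\mu_2g_2=P^0g(i)$ and
$$\mu_{t+1}g_{t+1}\ge\mu_tg_t-\alpha\mathbf 1_{w_{t-1}=0}.$$
Since $(L-1)\alpha\le\gamma/2$, the cut costs at least $L\gamma/2$.

If the kernel is not postponable, we can choose $w=1\cdots1$ and take $L=T-1$ instead. The cut then costs at least $(T-1)\gamma$. □

For the upper bounds we use some standard notions [9, Section 10.6]. An action at a state of a set $C$ is *internal* if all its successors lie in $C$. A nonempty set $C$ is an *end component* if each of its states has an internal action and the chain $Q_C$ that chooses uniformly among the internal actions is irreducible. The maximal end components are disjoint and can be found in polynomial time. Let $E$ be their union. We call the cyclic classes of their chains $Q_C$ *cells*.

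Every recurrent class of a stationary, possibly randomized, policy is an end component. No nonempty set outside $E$ is therefore closed under such a policy, and every policy visits $E$ within $J$ steps with probability bounded below. Fix an integer $d\ge1$ and $\theta\in(0,1)$ so that this probability is at least $\theta$, and so that $Q_C^d(i,j)\ge\theta$ whenever $i,j$ lie in the same cell. Put

$$\mathcal G=\{g:B^dg=g\},\qquad D(v)=\min_{g\in\mathcal G}\|v-g\|.$$

Note that $B$ maps $\mathcal G$ into itself. Geometric convergence of multichain value iteration is due to Schweitzer and Federgruen [10]. We need the following uniform version for zero costs, which we prove directly.

**Lemma 2.** *For every kernel there is $k\ge1$ such that $D(B^kv)\le D(v)/2$ for all $v$. Every periodic point of $B$ lies in $\mathcal G$ and is constant on each cell.*

*Proof.* Write $v_n=B^nv$ and $e_n=|v_{n+d}-v_n|$. Comparison with the orbit of a nearest point of $\mathcal G$ gives
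$$\|v_{n+ld}-v_n\|\le2D(v)\qquad(n,l\ge0). \tag{7}$$

Fix a cell in a maximal end component $C$. Let $\beta_n$ be the maximum of $v_n$ on the cell, and let $\omega_n$ be the maximum minus the minimum. Since $v_{n+d}\le Q_C^dv_n$ on $C$, we have $\theta\omega_n\le\beta_n-\beta_{n+d}$. By (7),
$$\theta\sum_n\omega_n\le\sum_n(\beta_n-\beta_{n+d})\le2dD(v). \tag{8}$$
On the cell, $e_n\le\beta_n-\beta_{n+d}+\omega_n+\omega_{n+d}$. Hence $\sum_n\max_Ee_n\le KD(v)$.

Next, $e_{n+1}\le\max_aP^ae_n$. Iterate this inequality along the maximizing actions, stopping at the first visit to $E$ or after $J$ steps. We obtain
$$\|e_{n+J}\|\le(1-\theta)\|e_n\|+\sum_{s=0}^J\max_Ee_{n+s}.$$
Summing, and using (7) for the first $J$ terms, gives $\sum_n\|e_n\|\le KD(v)$. As $\|e_n\|$ is nonincreasing, $\|e_n\|\le KD(v)/n$.

Fixing the minimizing actions in each of $d$ steps covers $\mathbb R^J$ by finitely many polyhedral cones, on each of which $B^d$ is linear. The fixed points in each cone form a polyhedron containing $0$. Hoffman's bound [11] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Thus $D(u)\le K\|B^du-u\|$ for all $u$, and so $D(v_n)\le KD(v)/n$.

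This proves the first claim and shows that a periodic point has $D(v)=0$. The last claim then follows from (8). □

In particular, *every communicating kernel is postponable*. Its whole state space is one end component, so all actions at a given state lead into the same cell.

The next lemma is the main step. Let $\Delta$ be the maximum of $\sum_a\|x^a(t)-x'^a(t)\|_1$ over all $t$ and all feasible solutions $x,x'$ of LP($\mathbf 0$). Then $\Delta\le2N$, and $\|\mu_t-\mu'_t\|_1\le\Delta$ for all $t\le T+1$.

**Lemma 3.** *Suppose that the kernel is postponable and $b_{\min}>0$. Put $\kappa=1+\Delta/b_{\min}$. Then (1) holds with $M=K\kappa$. Moreover, for $\boldsymbol\epsilon=\mathbf 0$ we have $y_t\le K\kappa$ and $D(W_t)\le K\kappa$ for all $t$.*

*Proof.* The idea is that a high price forces all prices over a long subsequent stretch to be high on average, whereas the population will not pay that much in total. Take $k$ from Lemma 2 and an integer $q$ with $2^q\ge16k$. Set
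$$H=qk,\qquad L=\lceil32Hk\kappa\rceil.$$

We first deal with large cuts. Call a period $t\le T$ *good* if $\epsilon_s\le b_s/2$ for every $s\le T$ in $[t,t+H)$. At most $2H\sum_t\epsilon_t/b_{\min}$ periods are not good. Set the costs in those periods to zero. This changes the difference between the objective values of any two feasible solutions by at most $2H\kappa\sum_t\epsilon_t$. It is therefore enough to treat the modified instance. By (4), we need only show that its largest price $Y$ is at most $K\kappa$. When $\boldsymbol\epsilon=\mathbf 0$, no modification takes place.

Write $D_t=D(W_t)$ and $Z_t=\sum_{s=t}^{t+H-1}y_s$, with $y_s=0$ for $s>T$ and $D_s=0$ for $s>T+1$. Since $\|W_t-BW_{t+1}\|\le1+y_t$, Lemma 2 gives
$$D_t\le\sum_{s=t}^{t+k-1}(1+y_s)+\tfrac12D_{t+k}.$$
(If $t\le T+1<t+k$, this holds because $\|W_t\|\le k$.) Iterating yields
$$D_t\le2k(1+Y),\qquad D_t\le H+Z_t+\tfrac18(1+Y). \tag{9}$$

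Let $1\le t<\tau\le T+1$, and let $\ell$ be the number of good periods strictly between $t$ and $\tau$. We claim that
$$y_t\le1+\ell+2D_\tau, \tag{10}$$
$$\sum_{t<s<\tau}y_s(b_s-\epsilon_s)\le\Delta(\ell+D_\tau). \tag{11}$$

Choose $g\in\mathcal G$ nearest to $W_\tau$ and put $g_s=B^{\tau-s}g$. By postponability,
$$g_s=P^0g_{s+1}\le P^ag_{s+1}\quad\text{for all }a. \tag{12}$$
From (3),
$$B^{\tau-t-1}W_\tau\le W_{t+1}\le\ell+(P^0)^{\tau-t-1}W_\tau.$$
Hence $g_{t+1}-D_\tau\le W_{t+1}\le g_{t+1}+\ell+D_\tau$. Together with (5) and (12), this proves (10).

For (11), let $x$ be optimal for LP($\boldsymbol\epsilon$). Let $x'$ agree with $x$ through period $t$ and be passive afterwards. Sum (6) over $t<s<\tau$ for both solutions, with equality for $x$, and subtract. This gives
$$\sum_{t<s<\tau}y_s(b_s-\epsilon_s)\le\Delta\ell+(\mu'_\tau-\mu_\tau)W_\tau\le\Delta(\ell+D_\tau)+(\mu'_\tau-\mu_\tau)g.$$
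By (12), $(\mu_{s+1}-\lambda_{s+1})g_{s+1}\ge\mu_sg_s$, with equality for $x'$ when $s>t$. The last term is therefore nonpositive, which proves (11).

Now choose $t$ with $y_t=Y$. If fewer than $L$ good periods follow $t$, then (10) with $\tau=T+1$ gives $Y\le L+3$.

Otherwise, let $\tau_1<\dots<\tau_L$ be the first $L$ of them. Each period $s\le T$ lies in at most $H$ of the intervals $[\tau_l,\tau_l+H)$. If it lies in one, then $b_s-\epsilon_s\ge b_{\min}/2$. Apply (11) with $\tau=\min\{\tau_L+H,T+1\}$, for which $\ell\le L+H\le2L$. Using (9), we obtain
$$\frac{b_{\min}}2\sum_{l=1}^LZ_{\tau_l}\le H\Delta\big(2L+2k(1+Y)\big).$$
Some $l$ therefore has $Z_{\tau_l}\le4H\kappa+(1+Y)/8$. For this $l$, (10) and (9) give
$$Y\le1+L+2H+8H\kappa+\tfrac12(1+Y).$$
Thus $Y\le K\kappa$ in both cases. The bound on $D(W_t)$ follows from (9). □

To treat strong postponability, we need some notation for the passive chain. Let $R$ be its set of recurrent states, let $d_0$ be the least common multiple of the periods of its recurrent classes, and let $\Pi=\lim_n(P^0)^{nd_0}$. The range $\mathcal H$ of $\Pi$ is the space of periodic points of $P^0$. It contains the constants, and each of its elements is determined by its values on $R$.

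Call the kernel *fading* if $(P^a-P^0)(P^0)^n\to0$ for every $a$, so that the effect of an isolated activation disappears. Since $(P^0)^n-\Pi(P^0)^n\to0$ geometrically, this is equivalent to
$$P^ah=P^0h\qquad\text{for all }h\in\mathcal H\text{ and all }a, \tag{13}$$
and the decay is then geometric.

Say that the letter $0$ allows only the passive action and the letter $1$ allows every action. Given a word $w$, let $R_0=R$, and let $R_s$ consist of all successors of $R_{s-1}$ under actions allowed by $w_s$. Then $R\subseteq R_s$.

An *escape* of length $n$ consists of a word $w\in\{0,1\}^n$ and nonempty sets $S_0,\dots,S_n$ with two properties. First, $S_s\cap R_s=\emptyset$ for all $s$. Second, every state of $S_{s-1}$ has an action allowed by $w_s$ whose successors all lie in $S_s$. Escapes are a controlled analogue of the avoiding sets used by Blondel and Olshevsky [12] for products of stochastic matrices. In an escape of length $3^J$ some pair $(S_s,R_s)$ repeats. Such an escape therefore exists if and only if an infinite one does.

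**Lemma 4.** *The following are equivalent:*

*(a) the kernel is strongly postponable;*

*(b) the kernel is fading and has no escape of length $3^J$;*

*(c) $\sup_TM(T,0)<\infty$.*

*Proof.* Lemma 1 shows that (c) implies (a).

Assume (a). Applying Definition 1 to $h$ and $-h$, with the word of $d_0$ zeros, gives (13). If $B_wg=g$ and $|w|=n$, then $B_{w_n}g=P^0g$, and this vector is a fixed point for a cyclic shift of $w$. Repeating the argument gives $g=(P^0)^ng$. Thus every such $g$ lies in $\mathcal H$.

Suppose that an escape has $(S_s,R_s)=(S_t,R_t)$ with $s<t$, and put $u=w_{s+1}\cdots w_t$. The vectors $B_u^n\mathbf 1_{R_s}$ equal $1$ on $R_s$ and $0$ on $S_s$, and they increase with $n$. Their limit is a fixed point of $B_u$, so it lies in $\mathcal H$. It equals $1$ on $R$ and hence everywhere, a contradiction. This proves (b).

Now assume (b). Let $\Gamma_r$ range over the cyclic classes of the passive recurrent classes, and let $\Gamma_{r^+}$ be the class following $\Gamma_r$. Put
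$$h_r=\Pi\mathbf 1_{\Gamma_r},\qquad F_r=\{i:h_r(i)=1\}\supseteq\Gamma_r.$$
We have $\sum_rh_r=1$, and $P^ah_{r^+}=h_r$ by (13). The sets $F_r$ are therefore disjoint, and every action maps $F_r$ into $F_{r^+}$. In the rest of this proof, policies are deterministic and Markov.

Fix a multiple $n_1\ge3^J$ of $d_0$. We have the following property.

(∗) For every word $w$ of length $n_1$ and every starting state, every policy allowed by $w$ ends in $R_{n_1}$ with positive probability.

Indeed, if the support of the state at time $s$ meets $R_s$, then the same is true at all later times. If (∗) failed, these supports would form an escape.

By (∗), the probability of being outside $\bigcup_rF_r$ after $n$ steps tends to zero uniformly over policies. From state $j$, the expectation of $h_r$ after a multiple of $d_0$ steps is $h_r(j)$ under every policy. We can therefore fix a multiple $n_0$ of $d_0$ such that, whenever $h_r(j)>0$:

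(i) every policy started at $j$ is in $F_r$ at time $n_0$ with positive probability;

(ii) $(P^0)^{n_0}(j,i)>0$ for every $i\in\Gamma_r$.

For a price $y\ge0$, put $U_yv=\min\{P^0v,\ y+Bv\}$. Let $n=n_0+n_1$. We claim that there is $\rho<1$ such that, for all $v$ and all $y_1,\dots,y_n\ge0$,
$$\operatorname{dist}(U_{y_1}\cdots U_{y_n}v,\mathcal H)\le\rho\operatorname{dist}(v,\mathcal H). \tag{14}$$
For $h\in\mathcal H$ and $\sigma>0$, (13) gives $U_y(h+\sigma v)=P^0h+\sigma U_{y/\sigma}v$. It is thus enough to bound the left-hand side by $\rho/2$ when $0\le v\le1$. For such $v$, prices above $1$ can be replaced by $1$. By compactness, it is then enough to show that the left-hand side is strictly below $1/2$.

Put
$$v''=U_{y_{n_0+1}}\cdots U_{y_n}v,\qquad v'=U_{y_1}\cdots U_{y_{n_0}}v''.$$
Both take values in $[0,1]$. Let $I=\{r:v''=1\text{ on }\Gamma_r\}$ and $h=\sum_{r\in I}h_r$. If $v'(j)=1$, then (ii) and the inequality $v'\le(P^0)^{n_0}v''$ show that $h(j)=1$.

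Suppose instead that $v'(j)=0$, and that $h_r(j)>0$ for some $r\in I$. An optimal policy from $j$ almost surely pays no positive price and ends where $v=0$. By (i), it can be in $F_r$ at time $n_0$. From there it uses only actions allowed by the word $w$ in which $w_s=1$ exactly when $y_{n_0+s}=0$. By (∗), it can end at some $l\in R_{n_1}\cap F_r$, and then $v(l)=0$.

By the definition of $R_{n_1}$, some sequence of allowed actions can lead from a state $i\in R$ to $l$. Since $l\in F_r$ and $d_0$ divides $n_1$, we have $i\in\Gamma_r$. This sequence incurs no price, so $v''(i)<1$, contradicting $r\in I$.

Hence $h=1$ wherever $v'=1$, and $h=0$ wherever $v'=0$. For small $\eta>0$, the vector $(1-\eta)/2+\eta h\in\mathcal H$ is at distance less than $1/2$ from $v'$. This proves (14).

Finally, return to the prices in (3). We have $\|W_t-U_{y_t}W_{t+1}\|\le1$, and $\|W_t\|\le n$ when $t+n>T+1$. Backward induction with (14) gives $\operatorname{dist}(W_t,\mathcal H)\le n/(1-\rho)$. By (5) and (13), every price is at most $1+2n/(1-\rho)$. Now (4) gives (c). □

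*Proof of Theorem 1.* The upper bounds follow from Lemma 4, Lemma 3 with $\Delta\le2N$, and $M(T,\alpha)\le T+1$. The last two lower bounds are Lemma 1. To see that $M(T,\alpha)\ge1$, take every $b_t=N$, charge $1$ for the passive action in period 1 and nothing otherwise, and cut $b_1$. □

## 4. Recognizing the three types

Call the passive chain *aperiodic* if $d_0=1$. It may have several recurrent classes. In statements about complexity, the transition probabilities are rational.

**Proposition 1.** *If the passive chain is aperiodic, the following are equivalent:*

*(a) the kernel is postponable;*

*(b) $Bg=g$ implies $P^0g=g$;*

*(c) every maximal end component is closed under $P^0$, and every $h$ with $P^0h=h$ and $Bh=h$ on $E$ satisfies $Bh=h$ everywhere.*

*Postponability can then be decided in polynomial time.*

*Proof.* For a vector $v$, let $\hat v$ be the least expected value of $v$ at the first visit to $E$. Because $E$ is reached geometrically fast under every policy, $\hat v$ is the unique vector with $\hat v=v$ on $E$ and $\hat v=B\hat v$ off $E$. Value iteration with these boundary values converges to it, and $v\mapsto\hat v$ is nonexpansive.

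Clearly (a) implies (b). Assume (b). For a maximal end component $C$, let $g_C$ be the least probability of never visiting $C$. It satisfies $Bg_C=g_C$ and is attained by a stationary policy [9, Section 10.6].

Consider the chain on $\{g_C=0\}$ that follows this policy outside $C$ and, inside $C$, randomizes over all actions with $P^ag_C=0$. Every state of this chain leads to $C$, and the states of $C$ communicate. Thus $C$ lies in a recurrent class, which equals $C$ by maximality. All those actions are therefore internal. By (b), they include the passive action.

It follows that $g^*=\sum_Cg_C$ satisfies $P^0g^*=g^*\le P^ag^*$, with strict inequality for every non-internal action on $E$. Let $h$ be as in (c). Since $h\le Q_Ch$, it is constant on each $C$, and the same holds for $g^*$. For $s\in[0,1)$, the vector $h^s=(1-s)g^*+sh$ satisfies the same strict inequalities as $g^*$.

The set of $s\in[0,1)$ with $Bh^s=h^s$ is relatively closed and contains $0$. We show that it is also open. If it contains $s$ and $s'$ is close to $s$, then $\widehat{h^{s'}}$ is close to $h^s$ and so satisfies the strict inequalities. Being constant on each $C$, it is a fixed point of $B$, and hence of $P^0$. It agrees with $h^{s'}$ on $E\supseteq R$, so the two vectors are equal. The set is therefore all of $[0,1)$, and letting $s\to1$ proves (c).

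Assume (c), and let $g$ be a periodic point of $B$. Each maximal end component contains an aperiodic passive recurrent class and so is a single cell. By Lemma 2, each $B^ng$ is constant on it. This constant is nonincreasing and periodic in $n$, so it does not depend on $n$. Thus $B^ng\to\hat g$, and periodicity gives $Bg=g=\hat g$.

Put $h=\Pi g$. Then $P^0h=h\ge g$, with $h=g$ on $E$. On $E$ we have $P^ah\ge P^ag\ge g=h$. By (c), $Bh=h$, so $h=\hat h=\hat g=g$. This proves (a).

The second condition in (c) amounts to one linear feasibility problem for each state and action. □

**Proposition 2.** *Deciding whether a kernel is strongly postponable is PSPACE-complete, even for communicating, fading kernels with $A=1$.*

*Proof.* The space $\mathcal H$ is spanned by the fixed points of $(P^0)^n$ for $1\le n\le J$, so (13) can be checked in polynomial time. An escape of length $3^J$ can be guessed one step at a time in polynomial space. Membership follows from Lemma 4 and Savitch's theorem.

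For hardness, consider programs with finitely many variables, each with an explicitly listed range, and instructions $1,\dots,p$, where $p\ge2$. Instruction $\sigma$ names a nonempty set of variables, and gives a required value and a new value for each. It can be executed when all its required values are present. Call the program *immortal* if some initial assignment admits an infinite execution.

Immortality is PSPACE-hard. Given a deterministic polynomial-space machine and its input, store a configuration together with a binary counter whose maximum exceeds the running time. Repeat the following step. If the counter is below its maximum, increment it and advance the configuration, leaving halting configurations unchanged. At the maximum, restore the initial configuration and a zero counter if the configuration is accepting, and stop otherwise. This loop runs forever from some starting point if and only if the machine accepts. Write it as a cyclic sequence of polynomially many Boolean operations, with a program counter. Each operation needs a bounded number of instructions, one for each set of values of its variables. A start in the middle of the sequence affects only the first pass.

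We now turn a program into a kernel. A *token* is a pair (variable, value). Time is divided into blocks of $p$ periods. A state is a triple $(q,r,\xi)$, where $q$ is a token or the symbol $\bot$, and $r\in\{0,\dots,p-1\}$ counts the completed periods of the block. The record $\xi$ says whether the bandit has been activated in no period of the block, in exactly one (and which), or in several. At the end of a block, $r$ and $\xi$ are reset and $q$ is updated as follows.

- If $q=\bot$ and there were several activations, $q$ becomes a uniformly random token.
- Suppose that $q$ is a token, the only activation was in period $\sigma$, and $q$ does not conflict with the required values of instruction $\sigma$. Then $q$ is drawn uniformly from the new tokens written by $\sigma$, together with the old token if $\sigma$ does not name its variable.
- In every other case, $q$ becomes $\bot$.

Keep only the states reachable from $(\bot,0,\text{none})$. Idling returns every state there, so the kernel is communicating and $R=\{(\bot,r,\text{none}):0\le r<p\}$. The space $\mathcal H$ consists of the functions of $r$, so the kernel is fading. By Lemma 4, it remains to show that an infinite escape exists exactly when the program is immortal.

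Given an infinite execution, allow activation in each block only in the period of the instruction being executed. At the start of a block, let $S_s$ consist of the states carrying the tokens of the current assignment. Within the block, take their successors when the one allowed activation is used. Every state of $R_s$ with the same $r$ has $q=\bot$, so this is an escape.

Conversely, take an infinite escape. Since $R\subseteq R_s$, we may discard an initial segment and shrink the sets so that $S_0$ is a single state with $r=0$ and each later $S_s$ is the exact set of successors under the chosen actions. At the start of a block, no state of $S_s$ has $q=\bot$. No block allows two activations, because $R_s$ would then contain every state with $r=0$ at the end of that block. Each block therefore allows exactly one activation, which must be used.

This defines an infinite sequence of instructions. By induction, the tokens in $S_s$ at the start of a block give the latest value of every variable met so far, including that of the initial token. The next instruction conflicts with none of them. Assign to each remaining variable the value required at its first use, if there is one. The sequence is then an infinite execution. □

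## 5. Impact on results in [1], [2], and later work

**Lemma 2 in [1], with a fixed population.** By Theorem 1, for any fixed $\alpha>0$, the bound (1) holds with $M$ independent of $T$ exactly for the postponable kernels. These include all communicating kernels. If the passive chain is aperiodic, Proposition 1(b) lets us take $w=1$ in Lemma 1, with the cost vector $g$ in every period. The characterization then also holds for the undiscounted, time-independent costs of [2].

**Lemma 2 in [1] and Lemma 1 in [2], with arrivals.** When bandits keep arriving, the ratio of budget to population may tend to zero. The two bounds then behave as follows.

**Corollary 1.** *Consider all instances with positive budgets and arbitrary populations.*

*(a) The bound (2) holds for some $K$ if and only if the kernel is fading.*

*(b) The bound (1) holds with $M=Kb_{\max}/b_{\min}$ for some $K$ if and only if the kernel is both fading and postponable.*

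*If the passive chain is aperiodic, both equivalences remain true when costs are required to be independent of time.*

*Proof.* Following the construction in [2], mix an optimal solution of LP($\mathbf 0$) with the all-passive solution, giving the latter weight $\max_t\epsilon_t/b_t$. For every kernel, this yields
$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)\le(T+1)\,\Delta\,\epsilon_{\max}/b_{\min}. \tag{15}$$
If $\bar\mu_t$ is the all-passive population, then every feasible solution satisfies
$$\mu_t-\bar\mu_t=\sum_{s<t}\sum_{a\ge1}x^a(s)(P^a-P^0)(P^0)^{t-s-1}.$$
A fading kernel therefore has $\Delta\le Kb_{\max}$. Sufficiency follows from (15) and Lemma 3.

Postponability is necessary in (b), because the corresponding example in Lemma 1 has $b_t\equiv1$. Suppose now that the kernel is not fading. By (13), there are $g\in\mathcal H$ with $0\le g\le1$, a state $i$, and an action $a$ such that $\gamma:=P^0g(i)-P^ag(i)>0$. Use as costs the $d_0$-periodic sequence with $g_2=g$ and $g_t=P^0g_{t+1}$. Let one unit arrive in state $i$ whenever $t\equiv1\pmod{d_0}$, and take $b_t=\epsilon_t=1$ and $\phi=0$.

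Using action $a$ once, on the unit arriving at time $t$, saves $\gamma(T-t)$. The cut thus costs at least a constant times $T^2$, whereas both proposed bounds are of order $T$. When $d_0=1$, these costs do not depend on time. □

The cure kernel gives an explicit counterexample to [2, Lemma 1]. Charge $1$ for each period spent ill, let one ill unit arrive in each period, and take $b_t=1$, $\epsilon_t=\epsilon\in(0,1]$, $\phi=0$, and $\delta=1$. The least possible ill population in period $t$ is $1+(t-1)\epsilon$. Hence
$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)=\epsilon\,T(T-1)/2,$$
while the bound claimed in [2] is $\epsilon T$. The proof there bounds $\sum_jc_j^0[\tilde x_j^0(t)-x_j^0(t)]$ by $c_{\max}\sum_j[\tilde x_j^0(t)-x_j^0(t)]$, although the brackets can be negative. For a fixed population, (15) restores the order $T\epsilon_{\max}$, with a constant that depends on $N$.

Thus the cure kernel satisfies (1) for fixed populations but violates (2). The maintenance kernel is fading and not postponable, so it satisfies (2) but violates (1).

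**Re-solving the LP.** Consider $N$ bandits that move independently given their actions, with no arrivals. In each period, the re-solving policy solves the LP for the remaining periods from the observed population. It rounds the current numbers of active bandits down and leaves the others passive. The general guarantee in [3] for a policy of this kind is quadratic in $T$, and the guarantees in [4–6] that avoid this growth assume ergodicity conditions. For the inequality budgets considered here, communication is enough.

**Corollary 2.** *If the kernel is communicating and $b_{\min}\ge\alpha N$ with $0<\alpha\le1$, then the expected cost of the re-solving policy is at most $V^D(\mathbf 0)+KT\sqrt N/\alpha$.*

*Proof.* Let $\Phi_t(\mu)$ be the LP value from period $t$ with population $\mu$, and put $\Phi_{T+1}(\mu)=\phi(\mu\mathbf 1_{\mathbb U}-m)^+$. Let $X_t$ be the observed population, and let $\nu$ be the population that the LP solved in period $t$ plans for period $t+1$.

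Rounding changes the action of a mass of at most $JA$. The cost paid in period $t$ is therefore at most $\Phi_t(X_t)-\Phi_{t+1}(\nu)+JA$. By conditional independence and the Cauchy–Schwarz inequality,
$$\mathbb E\|X_{t+1}-\nu\|_1\le\sqrt{JN}+2JA.$$

Apply Lemma 3 and weak duality to the LP starting from $X_{t+1}$. They give a vector $W$ with $D(W)\le K/\alpha$ and
$$\Phi_{t+1}(X_{t+1})-\Phi_{t+1}(\nu)\le(X_{t+1}-\nu)W.$$
For $t=T$, either $W=0$ or $W=\phi\mathbf 1_{\mathbb U}$ has these properties. Every action moves each cell into the next, so $X_{t+1}$ and $\nu$ give the same mass to each cell. By Lemma 2, $(X_{t+1}-\nu)g=0$ for all $g\in\mathcal G$. The right-hand side is thus at most $\|X_{t+1}-\nu\|_1D(W)$. Taking expectations and summing over $t$ completes the proof. □

## References

[1] Zayas-Cabán, G., Jasin, S., and Wang, G. (2019). An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits. *Adv. Appl. Prob.* **51**, 745–772.

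[2] Zayas-Cabán, G., Liang, J., Jasin, S., and Wang, G. (2023). An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits: Corrigendum. *Adv. Appl. Prob.* **55**, 1075–1083.

[3] Ghosh, A., Nagaraj, D., Jain, M., and Tambe, M. (2022). Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. arXiv:2211.00112.

[4] Gast, N. and Narasimha, D. (2025). Model predictive control is almost optimal for restless bandits. In *Proc. Conference on Learning Theory*. arXiv:2410.06307.

[5] Brown, D. B. and Zhang, J. (2025). Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation. *Operat. Res.* **73**.

[6] Gast, N., Gaujal, B., and Yan, C. (2024). Reoptimization nearly solves weakly coupled Markov decision processes. arXiv:2211.01961.

[7] Hong, Y., Xie, Q., Chen, Y., and Wang, W. (2024). Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.

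[8] Yan, C. (2024). An optimal-control approach to infinite-horizon restless bandits: Achieving asymptotic optimality with minimal assumptions. arXiv:2403.11913.

[9] Baier, C. and Katoen, J.-P. (2008). *Principles of Model Checking*. MIT Press.

[10] Schweitzer, P. J. and Federgruen, A. (1979). Geometric convergence of value-iteration in multichain Markov decision problems. *Adv. Appl. Prob.* **11**, 188–217.

[11] Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263–265.

[12] Blondel, V. D. and Olshevsky, A. (2014). How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. *SIAM J. Control Optim.* **52**, 2707–2726.
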